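\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Bayes Limits of Channel Estimation with Random Toeplitz Matrices and Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pilot-based channel estimation is a linear inverse problem with a Toeplitz matrix. Ma, Zhou, Rush, Baron and Needell conjectured that message passing with side information (SI) follows the same state evolution on this matrix as on an i.i.d.\ Gaussian one. We study the problem for real i.i.d.\ taps and SI, a random i.i.d.\ pilot, and proportional lengths. We derive a state evolution whose state is a function of the tap delay, together with its potential. For periodic pilots, we prove that the minimum of the potential is the limiting mutual information at every signal-to-noise ratio (SNR), and that it determines the minimum mean squared error at all but countably many SNRs. For the zero-padded pilots of the conjecture, the minimum is a lower bound at every SNR, and it is exact below the first phase transition of the potential. Beyond that transition we prove equality for zero-padded pilots only when they are sparse, with a number of pulses that grows after the lengths do. The conjecture is false: for taps with a finite fourth moment that are not determined by the SI, no estimator attains the conjectured error at low SNR.
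\end{abstract}

\section{Introduction}

A receiver that knows a transmitted pilot can learn the impulse response of a channel by deconvolution. For a channel $x\in\mathbb{R}^N$ and a pilot $p_0,\dots,p_{L-1}$, it observes
\begin{equation}
y=\sqrt\lambda\,Ax+z,\qquad A_{ki}=p_{(k-i)\bmod M},
\label{eq:model}
\end{equation}
where $A$ is $M\times N$, $z$ is standard Gaussian, $\lambda$ is the signal-to-noise ratio (SNR), and $p_\ell=0$ for $L\le\ell<M$. Two cases are of particular interest. A \emph{zero-padded} pilot has $M=N+L-1$, so that $Ax$ is a linear convolution. A \emph{periodic} pilot, sent with a cyclic prefix, has $L=M$. The receiver also holds \emph{side information} (SI) $\widetilde x$, such as its estimate of the channel from an earlier batch. We ask how well $x$ can be estimated.

\subsection{AMP with Side Information}
We make three assumptions.

\textbf{(A1)} The pairs $(x_i,\widetilde x_i)$ are i.i.d.\ copies of $(X,\widetilde X)$, where $X$ is real, $\E X^2<\infty$, and $X$ is not a function of $\widetilde X$.

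\textbf{(A2)} $p_\ell=\pi_\ell/\sqrt L$ for $\ell<L$, where the $\pi_\ell$ are i.i.d.\ with mean $0$, variance $1$ and all moments finite. The pilot, the noise and $(x,\widetilde x)$ are independent.

\textbf{(A3)} $L,N\le M$, and $L/M\to\alpha>0$, $N/M\to\beta>0$.

For a standard Gaussian $Z$, let $i(\gamma)=I(X;\sqrt\gamma X+Z\mid\widetilde X)$, and let $e(\gamma)$ be the minimum mean squared error (MMSE) of this scalar channel given $\widetilde X$. Ma et al.~\cite{MZRBN} proposed AMP-SI, an approximate message passing (AMP) algorithm with the denoiser $\eta(\gamma;u,\widetilde x)=\E[X\mid X+Z/\sqrt\gamma=u,\widetilde X=\widetilde x]$. For i.i.d.\ Gaussian matrices, its state evolution (SE) \cite{MZRBN,LRB} predicts the error $e(\gamma)$, where
\begin{equation}
1/\gamma=1/\lambda+\beta\, e(\gamma).
\label{eq:iid}
\end{equation}

\subsection{Toeplitz Matrices}
The application that motivated AMP-SI was \eqref{eq:model}, with a zero-padded $\pm1$ pilot and a birth-death-drift prior. On the evidence of simulations, Ma et al.\ conjectured that their SE remains valid there, and they named the lack of a theory for this matrix as a challenge.

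There are two difficulties. The matrix has only $O(N)$ random parameters, so no row or column is independent of the others. Moreover, taps near the ends of the channel see less interference than central taps, so there is no single effective SNR.

\subsection{Contributions and Organization}
We replace \eqref{eq:iid} by an equation for a function of the delay, and we define a potential whose stationary points solve it. Our main results concern the minimum of this potential.
\begin{itemize}
\item For every geometry and every SNR, it is a lower bound on the limiting mutual information.
\item For periodic pilots it is exact at every SNR, however many phase transitions there are. It also determines the MMSE outside a countable set of SNRs.
\item For zero-padded pilots the same conclusions hold below the first phase transition. In particular, for taps with a finite fourth moment, the error predicted by \eqref{eq:iid} is unattainable at low SNR.
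\item For sparse, time-hopping pilots the mutual information formula holds in every geometry and at every SNR, when the number of pulses grows after the lengths.
\end{itemize}
We do not prove the upper bound for dense zero-padded pilots beyond the first phase transition.

Section~\ref{sec:main} states the results and Section~\ref{sec:se} proves the SE. Section~\ref{sec:hop} solves the time-hopping model, and Section~\ref{sec:dense} compares it with dense pilots. Section~\ref{sec:per} treats periodic pilots and completes the proofs. Section~\ref{sec:future} lists open problems.

\section{Toeplitz Channel Estimation with Side Information}\label{sec:main}

\subsection{Prior Work}
For i.i.d.\ Gaussian matrices, the mutual information and MMSE were determined by Reeves and Pfister~\cite{RP} and Barbier et al.~\cite{BMDK}. Tulino et al.~\cite{TCVS} predicted a scalar formula for unitarily invariant matrices and conjectured it for subsampled Fourier matrices. Li et al.~\cite{LFSW} proved the rotationally invariant formula at high temperature.

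Universality theorems for structured matrices~\cite{DLS,WZF,GJKP} describe finitely many iterations of an algorithm, rather than the Bayes risk. Daniels et al.~\cite{DGKZ} treat convolutions with a growing number of channels, and Takeuchi~\cite{Tak} treats spatially coupled orthogonally invariant blocks. We know of no earlier formula for the Bayes risk of \eqref{eq:model} with non-Gaussian taps and proportional lengths.

We borrow several ideas. The algorithm is expectation propagation~\cite{OW}, in the form of orthogonal or vector AMP~\cite{MP,RSF}, with one variance per tap. The moment computation follows Bryc, Dembo and Jiang~\cite{BDJ}; see also~\cite{BBS}. Threshold saturation is due to Kudekar et al.~\cite{KRU}, was established for compressed sensing in~\cite{DJM}, and was used to prove a replica formula in~\cite{BMDK}. Montanari and Tse~\cite{MT} analyzed a dense linear model through a sparse one.

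Three steps appear to be new. A sparse random pilot already contains a spatial coupling (Section~\ref{sec:hop}). A dense pilot is at least as informative as a sparse one (Section~\ref{sec:dense}). Finally, a suitable information functional is concave in the resolvent along semidefinite directions (Section~\ref{sec:per}).

\subsection{Our Approach: A Delay-Dependent State Evolution}
Let $S=A^TA$. Tap $i$ has position $i/M\in\Omega=[0,\beta)$. A \emph{profile} is a bounded measurable function on $\Omega$, and $\av f$ is its average. We use the same letter for a profile and for the diagonal matrix that discretizes it.

We will show that the diagonal of $f_0Sf_1S\cdots Sf_k$ converges to the profile
\begin{equation}
s\mapsto\sum_{\sigma\in\mathfrak S_k}\E\prod_{j=0}^k f_j\Big(s+\sum_{a\le j}(\theta_a-\theta_{\sigma(a)})\Big).
\label{eq:moments}
\end{equation}
Here the sum is over permutations, the $\theta_a$ are independent and uniform on $[0,\alpha)$, addition is modulo $1$, and each $f_j$ is zero outside $\Omega$. For $w$ bounded away from zero, these moments determine the limits
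\[
r[w]=\lim\diag(w+\lambda S)^{-1},\qquad \Psi[w]=\lim\tfrac1N\log\det(w+\lambda S).
\]
Put $\Gamma[w]=1/r[w]-w$ and $\omega(\gamma)=1/e(\gamma)-\gamma$. The SE is
\begin{equation}
w_0=\omega(0),\qquad \gamma_t=\Gamma[w_t],\qquad w_{t+1}=\omega(\gamma_t).
\label{eq:SE}
\end{equation}
Both maps are nondecreasing, so $w_t$ increases to the least fixed point $w^{\rm alg}$.

The corresponding algorithm starts from $a^0=\E[x\mid\widetilde x]$ and iterates
\begin{equation}
\begin{aligned}
\widehat x^t&=(w_t+\lambda S)^{-1}(\sqrt\lambda A^Ty+w_ta^t),\\
u^t&=a^t+\frac{\widehat x^t-a^t}{1-w_tr[w_t]},\qquad
a^{t+1}=\frac{\eta(\gamma_t;u^t,\widetilde x)-\gamma_te(\gamma_t)u^t}{1-\gamma_te(\gamma_t)},
\end{aligned}
\label{eq:alg}
\end{equation}
where the second line acts entrywise.

Define $\varphi$ on the range of $\omega$ by $\varphi(\omega(\gamma))=i(\gamma)+\frac12\log e(\gamma)$. The \emph{potential} and its minimum are
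\begin{equation}
\cP[w]=\tfrac12\Psi[w]+\av{\varphi(w)},\qquad \cI(\lambda)=\min_w\cP[w].
\label{eq:pot}
\end{equation}
The minimum is over profiles with values in a compact part of the range of $\omega$. The \emph{first phase transition} is
\[
\lambda_*=\sup\{\lambda_0:\ w^{\rm alg}\text{ minimizes }\cP\text{ for every }\lambda<\lambda_0\}.
\]
If \eqref{eq:SE} has a single fixed point at each SNR, then $\lambda_*=\infty$.

\subsection{Theory}
Write $I_N(\lambda)=\frac1NI(x;y\mid\widetilde x,p)$ and $\mmse_N(\lambda)=\frac1N\E\|x-\E[x\mid y,\widetilde x,p]\|^2$.

\begin{theorem}[State evolution]\label{thm:se}
Assume \textbf{(A1)}--\textbf{(A3)}, and fix $\lambda>0$ and $t$. Suppose $\eta$ is Lipschitz in $u$, uniformly in $\widetilde x$ and locally uniformly in $\gamma$. Then $\frac1N\E[\|\widehat x^t-x\|^2\mid p]\to\av{r[w_t]}$ in probability. Without this condition, for every $\eps>0$ there are Lipschitz approximations of the denoisers whose limiting error is within $\eps$ of $\av{r[w_t]}$.
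\end{theorem}

\begin{theorem}[Bayes limits]\label{thm:main}
Assume \textbf{(A1)}--\textbf{(A3)}.
\begin{enumerate}
\item[(a)] For every $\lambda>0$, $\liminf I_N(\lambda)\ge\cI(\lambda)$.
\item[(b)] If $L=M$, then $I_N(\lambda)\to\cI(\lambda)$ for every $\lambda>0$.
\item[(c)] For all $\alpha$ and $\beta$, $I_N(\lambda)\to\cI(\lambda)$ for every $\lambda<\lambda_*$.
\end{enumerate}
In cases (b) and (c), suppose that $\cI$ is differentiable at $\lambda$, which excludes at most countably many values. Then $\cP$ has a unique minimizer $w_*$, and $\mmse_N(\lambda)\to\av{r[w_*]}$. In case (c), $w_*=w^{\rm alg}$, so the algorithm of Theorem~\ref{thm:se} approaches the MMSE.
\end{theorem}

A \emph{time-hopping} pilot is $p=d^{-1/2}\sum_{a=1}^d\pi_a\mathbf e_{\ell_a}$, with independent uniform signs $\pi_a$ and independent uniform positions $\ell_a\in\{0,\dots,L-1\}$. Let $I_N^{(d)}$ be its normalized mutual information.

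\begin{theorem}[Time-hopping pilots]\label{thm:hop}
Under \textbf{(A1)} and \textbf{(A3)}, for every $\lambda>0$,
\[
\lim_{d\to\infty}\limsup_{N\to\infty}|I_N^{(d)}(\lambda)-\cI(\lambda)|=0.
\]
\end{theorem}

\begin{corollary}[The conjecture fails]\label{cor}
Assume \textbf{(A1)}--\textbf{(A3)}, $\E X^4<\infty$ and $M=N+L-1$. Put $a=\alpha/\beta$, and let $\chi=1-a/3$ for $a\le1$ and $\chi=1/a-1/(3a^2)$ for $a\ge1$. Then $\lambda_*>0$. If $\gamma$ solves \eqref{eq:iid}, then as $\lambda\to0$,
\[
\lim_{N}\mmse_N(\lambda)-e(\gamma)=e(0)\,\E\big[\Var(X\mid\widetilde X)^2\big]\Big(\chi-\frac1{1+a}\Big)\lambda^2+o(\lambda^2).
\]
The coefficient of $\lambda^2$ is positive for every $a>0$.
\end{corollary}

The corollary covers the birth-death-drift prior. The experiments of~\cite{MZRBN} have $a\approx1/4$, for which $\chi=11/12$ and $1/(1+a)=4/5$.

\section{State Evolution}\label{sec:se}

\subsection{Preliminaries}
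Throughout the proofs we allow an additional observation $\sqrt h\,x+z'$, with $h\ge0$. The data are then equivalent to $\Sigma x+\Sigma^{1/2}z$, where $\Sigma=\lambda S+hI$ and $z$ now has length $N$. We set
\[
T_h[w]=\omega(h+\Gamma[w+h]),\qquad \cP_h[w]=\tfrac12\Psi[w+h]+\av{\varphi(w)},\qquad \cI(\lambda,h)=\min\cP_h,
\]
and we prove the statements about mutual information in Theorems~\ref{thm:main}(a,b) and~\ref{thm:hop} for all $h\ge0$.

For any $\Sigma\succeq0$, let $I(\Sigma)$ be the mutual information of this channel given $\widetilde x$, and let $V=V(\Sigma)$ be the posterior covariance. We use two standard facts.

\textbf{(F1)} For $\Sigma\succ0$, the first and second derivatives of $I$ in a symmetric direction $\delta$ are $\frac12\E\tr(\delta V)$ and $-\frac12\E\tr(\delta V\delta V)$. Moreover $\partial_\delta\E V=-\E[V\delta V]$ and $\E V\preceq e(0)I$ \cite{PP}. In particular $I$ is concave.

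\textbf{(F2)} For coupled random vectors $v,v'$, the difference $|I(v;v+z)-I(v';v'+z)|$ is at most $\max(\|v\|_{L^2},\|v'\|_{L^2})\|v-v'\|_{L^2}$. Indeed, the derivative along the segment $v_t$ is $\E[(v_t-\E[v_t\mid v_t+z])\cdot\dot v_t]$. We apply this after centering $x$ given $\widetilde x$. It shows that $I_N$ is continuous, uniformly in $N$, under $L^2$ perturbations of $X$ and of $p$.

By (F1), $\omega'$ is the variance of the scalar posterior variance, divided by $e^2$. Thus $\omega'>0$ on $(0,\infty)$ unless $X$ is conditionally Gaussian with a constant variance. In that exceptional case $\omega$ is constant, there is only one admissible profile, and the claims about minimizers below are immediate. Otherwise $\varphi'(\omega(\gamma))=-e(\gamma)/2$.

\subsection{The Algebra of Toeplitz Words}
We work in two settings. \emph{Setting I} is that of Section~\ref{sec:main}, with positions $s(i)=i/M$.

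In \emph{Setting II}, we fix $\rho\in(0,1)$ and take integers $\vartheta=\vartheta_M$ such that $s(i)=(i/M,\vartheta i/M)$ equidistributes in the torus $\mathbb T^2$. The pilot is time-hopping with $d\to\infty$, except that the $\ell_a$ are uniform on
\[
\mathcal B_\vartheta=\{0\le\ell<L:\ \vartheta\ell/M\bmod1\in[0,\rho)\}.
\]
Here $\Omega=[0,\beta)\times\mathbb T$, and the $\theta_a$ in \eqref{eq:moments} are uniform on $[0,\alpha)\times[0,\rho)$.

A sequence of diagonal matrices $D$ \emph{has profile} $f$ if $\frac1N\sum_i(D_{ii}-g(s(i)))^2\to\av{(f-g)^2}$ for every continuous $g$. Let $\|W\|_k$ be the Schatten norm for the normalized trace. Let $|W|_4=(\frac1N\sum_{i,j}W_{ij}^4)^{1/4}$, which is at most $\|W\|_4$. A \emph{word} is a product $W=f_0Sf_1\cdots Sf_k$ with continuous $f_j$.

\begin{lemma}\label{lem:words}
In both settings, the diagonal of a word has the profile \eqref{eq:moments} in probability, and $\E|W-\diag W|_4^4\to0$. In Setting I, also $\|\E W-\diag\E W\|_2\to0$.
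\end{lemma}

The proof is in Appendix~\ref{app:words}. Along subsequences, the first two limits hold almost surely for a countable dense family of words. In the rest of this section we fix such a sequence of pilots.

Let $\cA$ consist of the matrix sequences that can be approximated, in every $\limsup\|\cdot\|_k$, by linear combinations of words. By H\"older's inequality, $\cA$ is an algebra. It is closed under transposition and under $\diag$, it contains the bounded diagonal matrices that have a profile, and $|W-\diag W|_4\to0$ for all $W\in\cA$.

Let $H=w+\lambda S$. By \eqref{eq:moments}, the diagonal profile of $H^k$ is at most $k!C^k$. Polynomials are dense on a half-line for the uniform norm with weight $e^{-cx}$, for every $c>0$ \cite{Koosis}. Hence $H^{1/2}\in\cA$, and $H^{-1},\log H\in\cA$ when $\inf w>0$. This defines $r$ and $\Psi$. It also gives a polynomial $q$ for which the diagonal profile of $(H^{-1}-q(H))^2$ is as small as we like, uniformly in $s$ and over all $w$ in a given compact range.

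\begin{lemma}\label{lem:pot}
Fix $\lambda>0$, and let profiles take values in a compact subset of $(0,\infty)$.
\begin{enumerate}
\item[(a)] $\Gamma$ is nondecreasing and $0<c\le\Gamma\le\lambda$. For every $\eps>0$,
$\|\Gamma[w]-\Gamma[w']\|_\infty\le\eps+C_\eps\|w-w'\|_1$.
\item[(b)] $\cP_h[w]$ is concave in $(\lambda,h)$ and submodular in $w$. Its minimum is attained and is the same in both settings. Every minimizer is a fixed point of $T_h$. Moreover $\cI(0,h)=i(h)$ and $\cI(\lambda,h)\le i(h)+\lambda e(h)/2$.
\item[(c)] If $\cI(\cdot,0)$ is differentiable at $\lambda$, then $\cP_0$ has a unique minimizer. If the minimizer $w_*$ is unique, then $2\partial_h^+\cI(\lambda,0)=\av{r[w_*]}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:pot}.

\subsection{Derivation of the State Evolution}
Represent all the random variables attached to tap $i$ as functions of one standard Gaussian $g_i$. Consider the recursion
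\[
\xi^t=B_tf^t+G_tz,\qquad f^0_i=F_0(i;g_i),\qquad f^t_i=F_t(i;g_i,\xi_i^{t-1}),
\]
where $B_t,G_t\in\cA$ have bounded operator norms and $\diag B_t=0$. Call $F_t$ \emph{smooth} if it is a finite sum of terms $c(i)\phi(g,\xi)$, where $c$ is bounded and has a profile, and $\phi$ has bounded first and second derivatives. Define profiles by
\[
v_t=\E F_t(s;g,\sigma_{t-1}Z)^2,\qquad \sigma_t^2=\lim\diag(B_tv_tB_t^T+G_tG_t^T).
\]

\begin{lemma}\label{lem:rec}
Suppose each $F_t$ is smooth, and that $\E F_t=\E\partial_\xi F_t=0$ at $(s;g,\sigma_{t-1}Z)$ for almost every $s$. Then, on average over $i$, $(g_i,\xi_i^t)$ converges to $(g,\sigma_t(s(i))Z)$ in law and in second moment, with $Z$ independent of $g$. For $W,W'\in\cA$ of bounded norm,
\[
\tfrac1N\E\|Wf^t+W'z\|^2-\tfrac1N\tr(Wv_tW^T+W'W'^T)\to0.
\]
\end{lemma}

The proof is in Appendix~\ref{app:rec}.

\begin{proof}[Proof of Theorem~\ref{thm:se}]
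We allow $h\ge0$, so that $w_{t+1}=T_h[w_t]$. We also allow any $a^0$ whose errors are centered functions of the $g_i$ with variance profile $1/w_0$. Drop the index $t$, and put
\[
R=(w+\Sigma)^{-1},\qquad r=r[w+h],\qquad \gamma=1/r-w,\qquad f=a-x.
\]
Then $\widehat x-x=R(wf+\Sigma^{1/2}z)$. Up to a term that vanishes in mean square, $u-x=Bf+Gz$, where
\[
B=(1-wr)^{-1}(R-\diag R)w,\qquad G=(1-wr)^{-1}R\Sigma^{1/2}.
\]
These matrices are bounded by Lemma~\ref{lem:pot}(a). If $v=1/w$, then $\sigma^2=(r-wr^2)/(1-wr)^2=1/\gamma$.

Write $e=e(\gamma)$. The next error is
\[
F=\frac{\eta(\gamma;X+\xi,\widetilde X)-X-\gamma e\,\xi}{1-\gamma e}.
\]
For $\xi=Z/\sqrt\gamma$ we have $\E\eta'=\gamma e$. It follows that $\E F=\E\partial_\xi F=0$ and $\E F^2=1/\omega(\gamma)$. Lemma~\ref{lem:rec} therefore reproduces the SE and gives
\begin{equation}
\tfrac1N\E\|\widehat x^t-x\|^2\to\av{r[w_t+h]}=2\partial_h\cP_h[w_t],\qquad
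\tfrac1N\E\|A(\widehat x^t-x)\|^2\to2\partial_\lambda\cP_h[w_t],
\label{eq:errors}
\end{equation}
where the derivatives are taken with the profile held fixed.

It remains to remove smoothness. If $F$ is Lipschitz in $\xi$, approximate it by smooth functions in $L^2$, locally uniformly in $\xi$. The two centering conditions and the second moment depend continuously on $F\in L^2$ and on the variance of $\xi$, which is bounded away from zero. A small affine correction therefore restores the centering. Choose the accuracies backwards from time $t$. Since $F$ is Lipschitz and $B$ is bounded, the two recursions stay arbitrarily close in mean square, and \eqref{eq:errors} follows.

If $\eta$ is not Lipschitz, first replace it by an $L^2$ approximation that is, and restore the centering by a correction affine in $u$. The same continuity gives \eqref{eq:errors} up to any prescribed error.
\end{proof}

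\section{Time-Hopping Model}\label{sec:hop}

A pilot with few pulses is local in a hidden coordinate. Along that coordinate we can run the threshold saturation argument.

\subsection{A Hidden Spatial Coupling}
Fix $\rho$ and $d$. Draw $\vartheta$ uniformly modulo $M$, conditioned on $|\mathcal B_\vartheta|\ge\rho L/2$, and then draw $\ell_1,\dots,\ell_d$ from $\mathcal B_\vartheta$.

Let $\vartheta,\vartheta'$ be independent and uniform. For fixed integers $(k,n,n')\ne0$, the event $k+n\vartheta+n'\vartheta'\equiv0\pmod M$ has vanishing probability. By Weyl's criterion, $(i,\vartheta i,\vartheta'i)/M$ equidistributes in $\mathbb T^3$, in probability. Hence the conditioning event has probability tending to one. Also, the density of $(\ell_1,\dots,\ell_d)$ relative to the uniform law has second moment
\[
\E\Big(\frac{L\,|\mathcal B_\vartheta\cap\mathcal B_{\vartheta'}|}{|\mathcal B_\vartheta|\,|\mathcal B_{\vartheta'}|}\Big)^d\to1 .
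\]
So the two laws of the pilot merge in total variation. By a diagonal argument it suffices to prove Theorem~\ref{thm:hop} in Setting II, with $d\to\infty$ slowly, and we may then let $\rho\to0$.

\subsection{Threshold Saturation}
Fix an integer $K$ and let $\mathcal U=[0,\beta)\times[0,1/K)$. We \emph{seed} the model by observing each tap in $\mathcal U$ through a Gaussian channel of SNR $\gamma_0$. This raises the normalized information by at most $i(\gamma_0)/K+o(1)$.

\begin{result}\label{res:sat}
Let $\gamma_0\ge h+\lambda$ and $\eps>0$. There is a profile $\bar v$ with $\cP_h[\bar v]\le\cI(\lambda,h)+\Delta$, where $\Delta\to0$ as $\rho\to0$, such that the seeded SE at parameter $h+\eps$ is at least $\bar v$ after finitely many steps.
\end{result}

\begin{proof}
Write $\omega_0=\omega(0)$. Let $v$ minimize $\cP_h$ among profiles that equal $\omega_0$ outside $\mathcal U$. The argument for Lemma~\ref{lem:pot}(b) shows that $v$ exists and that $v=T_h[v]$ on $\mathcal U$. Hence $v\le T_h[v]$ everywhere.

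Let $v_\tau$ be the translate of $v$ by $\tau$ in the second coordinate, and put $\bar v=\max_jv_{j/K}$. Let $w_*$ be a minimizer in Setting I. By submodularity,
\[
\cP_h[\bar v]-\cP_h[\omega_0]\le K\big(\cP_h[v]-\cP_h[\omega_0]\big)
\le K\big(\cP_h[\omega_0+(w_*-\omega_0)\mathbf 1_{\mathcal U}]-\cP_h[\omega_0]\big).
\]
As $\rho\to0$, the walks in \eqref{eq:moments} cross the boundary of $\mathcal U$ in the second coordinate with vanishing probability. So the right side tends to $\cI(\lambda,h)-\cP_h[\omega_0]$.

We now slide $v$, as in the method of Berestycki and Nirenberg~\cite{BN}. Translation is continuous in $L^1$. By Lemma~\ref{lem:pot}(a), there is $\tau_0>0$ such that for $|\tau|\le\tau_0$,
\[
T_{h+\eps}[v]\ge\omega(h+\eps+\Gamma[v+h])\ge\omega(h+\Gamma[v_\tau+h])=T_h[v_\tau]\ge v_\tau .
\]
Start the algorithm from the posterior mean given the SI and the seed. Then $w_0=1/e(\gamma_0)\ge v$ on $\mathcal U$, and $w_0=\omega_0$ elsewhere. The map $T_{h+\eps}$ is monotone and commutes with translations. Hence $w_t\ge v_\tau$ for all $|\tau|\le t\tau_0$, and eventually $w_t\ge\bar v$.
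\end{proof}

\subsection{Derivation of the Mutual Information}
\begin{proof}[Proof of Theorem~\ref{thm:hop}]
Let $I^s(\lambda,h)$ be the normalized information of the seeded model. By (F1), its derivatives in $h$ and $\lambda$ are half the normalized Bayes errors for $x$ and for $Ax$. These are at most the errors in \eqref{eq:errors}, which decrease in $w_t+h$. Result~\ref{res:sat} and the concavity of $\cP_h[\bar v]$ give
\begin{align}
\limsup_N\ \eps\,\partial_hI^s(\lambda,h+\eps)&\le\cI(\lambda,h)-\cI(\lambda,h-\eps)+\Delta\qquad(h\ge\eps),\label{eq:dh}\\
\limsup_N\ \eps\,\partial_\lambda I^s(\lambda,h+\eps)&\le\cI(\lambda,h)-\cI(\lambda-\eps,h)+\Delta\qquad(\lambda\ge\eps).\label{eq:dl}
\end{align}
The function $I^s$ is concave, with bounded derivatives.

Sum \eqref{eq:dh} over a grid of mesh $\eps$ from $h$ to a large value $h_1$, with $\gamma_0=h_1+\lambda$. Since $I^s(\lambda,h_1)\ge i(h_1)$, we obtain
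\[
\liminf_NI^s(\lambda,h)\ge\cI(\lambda,h)-\big(\cI(\lambda,h_1)-i(h_1)\big)-O(\eps)-\textstyle\sum\Delta .
\]
The bracket is at most $\lambda/(2h_1)$, by Lemma~\ref{lem:pot}(b) and $e(h_1)\le1/h_1$.

Similarly, sum \eqref{eq:dl} over a grid from $0$ to $\lambda$. Since $\cI(0,h)=i(h)$,
\[
\limsup_NI^s(\lambda,h)\le\cI(\lambda,h)+i(\gamma_0)/K+O(\eps)+\textstyle\sum\Delta .
\]
Both sums are finite. Remove the seed, and let $\rho\to0$, $K\to\infty$, $\eps\to0$ and $h_1\to\infty$, in that order.
\end{proof}

\section{Dense Pilot Model}\label{sec:dense}

This section proves the following comparison. Together with Theorem~\ref{thm:hop}, it gives Theorem~\ref{thm:main}(a).

\begin{result}\label{res:comp}
(a) Replacing the law of $\pi_\ell$ by $\mathcal N(0,1)$ changes $I_N(\lambda,h)$ by $o(1)$.

(b) For Gaussian pilots, $\liminf_{d\to\infty}\liminf_{N\to\infty}\big(I_N(\lambda,h)-I_N^{(d)}(\lambda,h)\big)\ge0$.
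\end{result}

By (F2), we may assume that $X$ is bounded, that $h>0$, and that $\pi_\ell$ is a bounded variable plus an independent Gaussian. After rescaling, $\lambda=1$. We may also replace $I(\Sigma)/N$ by
\[
F(p)=\frac1{\kappa N}\int_1^{1+\kappa}I(\nu\Sigma)\,d\nu
\]
for a small fixed $\kappa$. Constants may depend on $h$, $\kappa$, $\alpha$, $\beta$ and these laws. We write $\bar\E$ for the average over $\nu$ and the observations, with $p$ fixed.

Let $V=V(\nu\Sigma)$ and $U=\Sigma^{1/2}V\Sigma^{1/2}$. The least-squares estimator gives $\E\tr U\le N/\nu$. By (F1), $\partial_\nu\E\tr U=-\E\tr U^2$, so
\begin{equation}
\bar\E\tr U^2\le N/\kappa .
\label{eq:U2}
\end{equation}
Let $Z_\ell=\partial A/\partial p_\ell$, a shift matrix with $Z_\ell^TZ_\ell=I$, and put $\delta_\ell=A^TZ_\ell+Z_\ell^TA$. Then
\begin{equation}
\partial_\ell^2F=\tfrac1N\bar\E\big[\nu\tr V-\tfrac{\nu^2}2\tr(\delta_\ell V\delta_\ell V)\big].
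\label{eq:hess}
\end{equation}
Write $\mathcal H(p)=\frac1L\sum_{\ell<L}\partial_\ell^2F(p)$.

\subsection{Stability of the Posterior Covariance}
Near a phase transition, $U$ can have very large eigenvalues. The next lemma shows that the rest of $U$ is stable. For $b\ge1$, put $\Phi(U)=U(I+U/b)^{-1}$.

\begin{lemma}\label{lem:stab}
Suppose $(1-\eps)\Sigma\preceq\Sigma'\preceq(1+\eps)\Sigma$, with $\eps\le1/2$. Put $V'=V(\nu\Sigma')$ and $U'=\Sigma^{1/2}V'\Sigma^{1/2}$. The observations can be coupled so that
\[
\bar\E\|\Phi(U')-\Phi(U)\|_F^2\le Cb\eps N,\qquad |\bar\E\tr V'-\bar\E\tr V|\le C\eps N .
\]
\end{lemma}

\begin{proof}
Let $U_1,U_2$ be posterior covariances of $\Sigma^{1/2}x$, where the second observation refines the first. Put $\Pi_j=(I+U_j/b)^{-1}$ and $\mathcal L_j=\E\log\det(I+U_j/b)$. The function $-\log\det$ is $1$-strongly convex on $\{0\prec\Pi\preceq I\}$. Hence
\[
\tfrac12\|\Pi_1-\Pi_2\|_F^2\le\log\det\Pi_2-\log\det\Pi_1+\tr\big(\Pi_1(U_2-U_1)\big)/b .
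\]
The last term has nonpositive mean, by the law of total covariance. Thus $\E\|\Pi_1-\Pi_2\|_F^2\le2(\mathcal L_1-\mathcal L_2)$. In particular, $\mathcal L$ decreases under refinement.

Obtain both observations of the lemma by refining the one with precision $(1-\eps)\nu\Sigma$. Each can be refined further, to precision $(1+\eps)\nu\Sigma$. Along the multiples of $\Sigma$ in question, $\mathcal L$ is monotone and lies in $[0,2N/b]$. So its drop from $(1-\eps)\nu\Sigma$ to $(1+\eps)\nu\Sigma$, averaged over $\nu$, is at most $C\eps N/b$. Since $\Phi=b(I-\Pi)$, the first bound follows. The same monotonicity argument, applied to $\E\tr V$, gives the second.
\end{proof}

\subsection{Derivation of the Comparison}
\begin{proof}[Proof of Result~\ref{res:comp}(a)]
The law of $\pi_\ell$ has a Stein kernel $\tau$, so that $\E\pi f(\pi)=\E\tau(\pi)f'(\pi)$ and $\E\tau=1$. The kernel is the tail integral of $t$ against the density, divided by the density. It is bounded for a bounded variable plus a Gaussian.

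Interpolate by $p=(\sqrt t\,\pi+\sqrt{1-t}\,\pi')/\sqrt L$, where $\pi'$ is Gaussian. Then
\[
\frac d{dt}\E F=\frac1{2L}\sum_\ell\E\big[(\tau(\pi_\ell)-1)\,\partial_\ell^2F\big].
\]
Expand $\delta_\ell$ in \eqref{eq:hess}, and pad all matrices to size $M\times M$. Every term that depends on $\ell$ has the form $\tr(T^\ell Y_1T^{\pm\ell}Y_2)$. Here $T$ is the cyclic shift, and each $Y_j$ is one of $V$, $AV$, $VA^T$, $AVA^T$, so that $\|Y_j\|_F\le C\|U\|_F$. Diagonalizing $T$ and using \eqref{eq:U2}, we bound the derivative by
\[
C\,\E\max_{k}\Big|\frac1L\sum_\ell(\tau(\pi_\ell)-1)e^{2\pi\mathrm ik\ell/M}\Big| .
\]
This tends to zero by Hoeffding's inequality and a union bound.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:comp}(b)]
Let $\eps=d^{-1/2}$. Let $p(t)$ be $\sqrt t$ times a Gaussian pilot, plus a Poisson number, with mean $(1-t)d$, of pulses $\pm\eps\mathbf e_\ell$ with uniform signs and positions. By (F2), $p(0)$ may be replaced by the time-hopping pilot with an error that vanishes as $d\to\infty$. We have
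\[
\frac d{dt}\E F(p(t))=\tfrac12\E\mathcal H(p)-\eps^{-2}\,\E\big[F(p\pm\eps\mathbf e_\ell)-F(p)\big].
\]
By Taylor's formula and $\E\|p\|^2=1$, it suffices to show that for $|u|\le\eps$ and $b\ge1$,
\begin{equation}
\frac1L\sum_\ell\partial_\ell^2F(p+u\mathbf e_\ell)\le\mathcal H(p)+C_b\sqrt\eps+C\|p\|/\sqrt b .
\label{eq:onesided}
\end{equation}

Fix $\ell$, and use primes for quantities at $p+u\mathbf e_\ell$. Then $\Sigma'=\Sigma+u\delta_\ell+u^2I$ and $\delta_\ell'=\delta_\ell+2uI$. Since $\pm\delta_\ell\preceq S+I\preceq C\Sigma$, Lemma~\ref{lem:stab} applies with $C\eps$ in place of $\eps$. It controls the first term of \eqref{eq:hess}.

For the second term, let $\widetilde\delta=\Sigma^{-1/2}\delta_\ell\Sigma^{-1/2}$, which has bounded norm, and define $\widetilde\delta'$ from $\delta'_\ell$ in the same way. The form $\tr(\delta Y_1\delta Y_2)$ is nonnegative for $Y_1,Y_2\succeq0$, and $U'\succeq\Phi(U')$. Therefore
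\[
\bar\E\,\nu^2\tr(\delta_\ell'V'\delta_\ell'V')\ge\bar\E\,\nu^2\tr\big(\widetilde\delta'\Phi(U')\widetilde\delta'\Phi(U')\big)
\ge\bar\E\,\nu^2\tr\big(\widetilde\delta\,\Phi(U)\,\widetilde\delta\,\Phi(U)\big)-C_b\sqrt\eps N .
\]
The first inequality discards the large eigenvalues at the perturbed pilot. This is why the comparison is one-sided.

At the unperturbed pilot, we can restore them on average over $\ell$. Put $Y=\Sigma^{-1/2}(U-\Phi(U))\Sigma^{-1/2}$. Then $0\preceq Y\preceq V$ and $\tr(SY)\le\tr U^2/b$. Replacing $\Phi(U)$ by $U$ in the last trace costs at most
\[
2\tr(\delta_\ell Y\delta_\ell V)\le4\tr(Z_\ell YZ_\ell^TAVA^T)+4\tr(Z_\ell VZ_\ell^TAYA^T).
\]
These terms are nonnegative, so at the cost of a factor $M/L$ we may average over all $M$ cyclic shifts. That average is $8\sum_k|\widehat p_k|^2\widehat Y_{kk}\widehat V_{kk}$. Here $\widehat p_k$ are the eigenvalues of the circulant generated by $p$, and $\widehat Y,\widehat V$ are the padded matrices in the unitary Fourier basis.

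Now $\widehat V_{kk}$ is the posterior variance of one Fourier coefficient of a vector with bounded independent entries. Thus $\E\widehat V_{kk}^3\le C$. Also $\sum_k|\widehat p_k|^2=M\|p\|^2$ and $\sum_k|\widehat p_k|^2\widehat Y_{kk}=\tr(SY)$. By Cauchy--Schwarz and \eqref{eq:U2},
\[
\bar\E\sum_k|\widehat p_k|^2\widehat Y_{kk}\widehat V_{kk}\le\big(\bar\E\tr(SY)\big)^{1/2}\Big(\sum_k|\widehat p_k|^2\,\bar\E\widehat V_{kk}^3\Big)^{1/2}\le\frac{CN\|p\|}{\sqrt b}.
\]
This proves \eqref{eq:onesided}. Let $d\to\infty$ and then $b\to\infty$.
\end{proof}

\section{Periodic Model and the MMSE}\label{sec:per}

\subsection{Concavity in the Resolvent}
Fix a positive diagonal matrix $w$. On the convex set $0\prec R\prec w^{-1}$, define
\[
\Lambda(R)=I(R^{-1}-w)+\tfrac12\log\det R .
\]
The next lemma is a matrix form of the single-crossing property of the MMSE~\cite{GWSV}.

\begin{lemma}\label{lem:conc}
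$\Lambda$ is concave along every line with a positive semidefinite direction.
\end{lemma}

\begin{proof}
Let the direction be $R\delta R$, with $\delta\succeq0$. The first two derivatives of $R^{-1}$ are $-\delta$ and $2\delta R\delta$. By (F1),
\[
\Lambda''=\E\tr(V\delta R\delta)-\tfrac12\E\tr(\delta V\delta V)-\tfrac12\tr(\delta R\delta R)
=-\tfrac12\E\|\delta^{1/2}(V-R)\delta^{1/2}\|_F^2\le0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By part (a), only the upper bound is needed. By Result~\ref{res:comp}(a) and continuity, we may take a Gaussian pilot and $h>0$.

Since $L=M$, we have $S=\sum_k|\widehat p_k|^2S_k$. Here $k$ runs over the frequency pairs $\{k,-k\}$, the $S_k$ are fixed positive semidefinite matrices, and the gains $|\widehat p_k|^2$ are independent. Let $w$ minimize $\cP_h$, and put $R=(w+h+\lambda S)^{-1}$. This matrix is nonincreasing in each gain.

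We claim that $\E\Lambda(R)\le\Lambda(\E R)$. By approximation, let the gains take finitely many values. Reveal them through a sequence of threshold questions, each about a single gain. By independence and monotonicity, the two possible new values of the conditional expectation of $R$ are ordered. Lemma~\ref{lem:conc} applies to each split, and the claim follows.

Since $\E S=I$, we have $(w+h+\lambda)^{-1}\preceq\E R\preceq(w+h)^{-1}$. By Lemma~\ref{lem:words} and polynomial approximation, $\|\E R-r[w+h]\|_2\to0$. Hence $(\E R)^{-1}-w$ approaches the diagonal matrix $\gamma=h+\Gamma[w+h]$ in $\|\cdot\|_2$. By (F1), $I(\cdot)$ is Lipschitz in trace norm, and it is additive over coordinates for diagonal precisions. Therefore
\[
\limsup I_N(\lambda,h)\le\tfrac12\Psi[w+h]+\av{i(\gamma)-\tfrac12\log(w+\gamma)}.
\]
At a minimizer $w=\omega(\gamma)$, so $w+\gamma=1/e(\gamma)$. The right side is thus $\cP_h[w]=\cI(\lambda,h)$.
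\end{proof}

\subsection{Derivation of the MMSE}
\begin{proof}[Proof of the rest of Theorem~\ref{thm:main}]
For $\lambda'<\lambda_*$, equation \eqref{eq:errors} with $t\to\infty$ gives $\limsup I_N'(\lambda')\le\partial_\lambda\cP_0[w^{\rm alg}]$. The right side is a supergradient of $\cI$, because $w^{\rm alg}$ is a minimizer. Integrating from $0$ gives $\limsup I_N(\lambda)\le\cI(\lambda)$. With (a), this proves (c).

Suppose now that $I_N(\lambda)\to\cI(\lambda)$ and that the minimizer is unique. Concavity gives $\mmse_N(\lambda)\ge2(I_N(\lambda,h)-I_N(\lambda,0))/h$. Apply (a) at $h>0$, let $h\to0$, and use Lemma~\ref{lem:pot}(c). This yields $\liminf\mmse_N\ge\av{r[w_*]}$. In case (c), Theorem~\ref{thm:se} supplies the matching upper bound.

In case (b), let $m_h$ be the posterior mean with the additional observation. Then
\[
\tfrac1N\E\|A(m_h-m_0)\|^2=2\partial_\lambda I_N(\lambda,0)-2\partial_\lambda I_N(\lambda,h).
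\]
This vanishes as $N\to\infty$ and then $h\to0$, since these concave functions converge and $\cI$ is differentiable at $\lambda$.

Let $\Pi_c$ project on the eigenvalues of $S$ below $c$. By interlacing, its rank is at most the number of $k$ with $|\widehat p_k|^2<c$. By the central limit theorem, the mean of that number is at most $cM+o(M)$. Consequently,
\[
\E\|m_h-m_0\|^2\le c^{-1}\E\|A(m_h-m_0)\|^2+e(0)(cM+o(M)).
\]
The error of $m_0$ exceeds that of $m_h$ by $\E\|m_h-m_0\|^2$. The normalized error of $m_h$ is asymptotically at most $2\partial_h^-\cI(\lambda,h)\le2\partial_h^+\cI(\lambda,0)=\av{r[w_*]}$. Let $h\to0$ and then $c\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
When $\E X^4<\infty$, the function $e$ is $C^1$ on $[0,1]$, with $e'(0)=-\E[\Var(X\mid\widetilde X)^2]$ \cite{GWSV}. So $\omega$ is Lipschitz there.

By \eqref{eq:dGamma} below, $\Gamma$ has Lipschitz constant $O(\lambda^2)$ in the supremum norm, because the off-diagonal part of a row of the resolvent has norm at most $C\lambda\|S\mathbf e_i\|$. For small $\lambda$, the SE is therefore a contraction. Its only fixed point is both $w^{\rm alg}$ and the unique minimizer. Thus $\lambda_*>0$. The preceding proof, which used only uniqueness in case (c), gives $\mmse_N\to\av{e(\gamma_*)}$ with $\gamma_*=\Gamma[w_*]$.

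Expand the resolvent using \eqref{eq:moments} and $w_*=1/e(0)+O(\lambda)$. Uniformly in $s$,
\[
\gamma_*(s)=\lambda-\lambda^2e(0)\,\mathbb P(s+\theta_1-\theta_2\in\Omega)+O(\lambda^3).
\]
Since $\alpha+\beta=1$, there is no wrap-around. The average of this probability over $s$ is $\E(1-|\theta_1-\theta_2|/\beta)_+=\chi$.

On the other hand, $\beta=1/(1+a)$, so \eqref{eq:iid} gives $\gamma=\lambda-\lambda^2e(0)/(1+a)+O(\lambda^3)$. Subtracting gives the stated expansion. Finally, $(1+a)\chi-1$ equals $a(2-a)/3$ for $a\le1$, and $(2a-1)/(3a^2)$ for $a\ge1$. Both are positive.
\end{proof}

\section{Challenges and Future Work}\label{sec:future}

The main open case is the upper bound for dense zero-padded pilots beyond $\lambda_*$. Section~\ref{sec:per} needs independent frequency gains, and zero padding makes neighboring gains dependent. By Theorem~\ref{thm:hop}, the missing statement is exactly the reverse of the inequality in Result~\ref{res:comp}(b).

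We also have not determined whether $\lambda_*=\infty$ for the parameters simulated in~\cite{MZRBN}. That is now a question about the deterministic recursion \eqref{eq:SE}. Finally, our SI is independent of the pilot. If one pilot is reused over many batches, the SI from earlier batches depends on $A$, and a further analysis is needed.

\appendix
\section{Proof of Lemma~\ref{lem:words}}\label{app:words}
Write the pilot as $d^{-1/2}\sum_a\pi_a\mathbf e_{\ell_a}$. In Setting I, $d=L$ and $\ell_a=a$. An entry $W_{ij}$ is a sum over walks from $i$ to $j$ with steps $+\ell_{a_1},-\ell_{a_2},\dots,-\ell_{a_{2k}}$. A walk has weight $d^{-k}\prod_m\pi_{a_m}$, times the values of the $f$'s at its even times.

In the expectation of a product of entries, every index must occur at least twice. Terms in which an index occurs more than twice contribute $O(1/d)$. For a pairing, the displacement of each walk is an integer linear form in the paired positions. A nonzero form vanishes modulo $M$ on a fraction $O(1/L)$ of the choices. So only pairings for which the endpoint constraints hold identically contribute to the limit.

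For $\E W_{ii}$, each plus step must be paired with a minus step. These pairings are the permutations in \eqref{eq:moments}, and equidistribution gives that formula. For $\E W_{ii}^2$, a pair that joins the two walks makes their displacement forms nonzero. So the variance vanishes.

For $\sum_{j\ne i}\E W_{ij}^4$, four walks must have the same nonzero displacement form. Some variable would then occur in all four walks, which is impossible in a pairing. For $\sum_{j\ne i}(\E W_{ij})^2$, two walks with separate variables would need the same nonzero form, which is also impossible.\qed

\section{Proof of Lemma~\ref{lem:pot}}\label{app:pot}
(a) At finite $N$, let $R=(w+\lambda S)^{-1}$ and let $A_i$ be column $i$ of $A$. The Schur complement formula gives
\[
\Gamma_i=A_i^T\Big(I/\lambda+\sum_{j\ne i}A_jA_j^T/w_j\Big)^{-1}A_i .
\]
This lies between $S_{ii}^2/(S_{ii}/\lambda+(S^2)_{ii}/\min w)$ and $\lambda S_{ii}$. The diagonal profile of $S$ is $1$, and that of $S^2$ is at most $2$. Also,
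\begin{equation}
\partial\Gamma_i/\partial w_j=\mathbf 1_{j\ne i}\,R_{ij}^2/R_{ii}^2 .
\label{eq:dGamma}
\end{equation}
This proves monotonicity.

For the continuity bound, it suffices to control the diagonal profile of $R^\circ fR^\circ$, where $R^\circ=R-\diag R$ and $f=|w-w'|$. Replace $R$ by a polynomial $Q=q(w+\lambda S)$, with a uniformly small error. We must then bound $\diag(QfQ)-(\diag Q)^2f$. In \eqref{eq:moments}, the subtraction removes exactly the permutations for which $f$ is evaluated at $s$. In each remaining term, $f$ is evaluated at a point with a bounded density. These terms total at most $C_q\|f\|_1$.

(b) The function $\log\det$ is concave, and its mixed derivatives in $w$ are $-R_{ij}^2\le0$. This gives concavity and submodularity. The gradient of $\cP_h$ is
\[
\tfrac12\Big(r[w+h]-\frac1{w+\omega^{-1}(w)}\Big),
\]
which has the sign of $w-T_h[w]$. Since $\omega(0)\le T_h\le\omega(h+\lambda)$, we may restrict to profiles in this range, and every minimizer is a fixed point.

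For existence, choose $w_n$ within $2^{-n}$ of the infimum. By submodularity, $\max(w_n,\dots,w_m)$ is within $2^{1-n}$. Since $\cP_h$ is continuous in $L^1$, $\limsup w_n$ is a minimizer. In the same way, the minimizers form a lattice with a greatest element; compare~\cite{Topkis}.

In Setting II, the greatest minimizer is invariant under translation in the second coordinate. For such profiles, \eqref{eq:moments} agrees with Setting I, so the minima agree. Finally,
\[
\cP_h[\omega(h)]=i(h)+\lim\tfrac1{2N}\log\det(I+\lambda e(h)S)\le i(h)+\lambda e(h)/2,
\]
and this profile is the minimizer when $\lambda=0$.

(c) The derivative of $\tr(SR)$ in $w_i$ is $-(RSR)_{ii}\le-(RS)_{ii}^2/S_{ii}$. The profile of $\lambda(RS)_{ii}$ is $1-wr$, which is bounded away from zero by (a). So $\partial_\lambda\cP_0[w]$ is strictly decreasing in $w$. If the minimizer is not unique, there are two distinct ordered minimizers, and they give two distinct supergradients of $\cI$.

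Similarly, $\partial_h\cP_h[w]$ decreases in $w$. With submodularity, this shows that the greatest minimizer $w^h$ is nondecreasing in $h$. As $h\to0$, it converges to a minimizer of $\cP_0$, hence to $w_*$. The claim follows from
\[
\tfrac h2\av{r[w^h+h]}\le\cI(\lambda,h)-\cI(\lambda,0)\le\tfrac h2\av{r[w_*]}.\qed
\]

\section{Proof of Lemma~\ref{lem:rec}}\label{app:rec}
We use the Gaussian covariance identity~\cite{NP},
\begin{equation}
\operatorname{Cov}(f(\zeta),f'(\zeta))=\int_0^1\E[\nabla f(\zeta_u)\cdot\nabla f'(\zeta)]\,du,
\label{eq:cov}
\end{equation}
where $\zeta_u$ is a copy of the standard Gaussian vector $\zeta$ with correlation $u$.

Call a deterministic element of $\cA$ \emph{hollow} if it has bounded norm and zero diagonal. Call a random diagonal matrix \emph{local} if it is bounded and its diagonal is a Lipschitz function of $\zeta$, uniformly in $N$. A \emph{reduced} product is $W=B_0D_1B_1\cdots D_kB_k$, with the $B_j$ hollow and the $D_j$ local and centered. The first step is a form of freeness over the diagonal~\cite{ACDGM}.

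\textbf{Step 1: reduced products.} We claim that
\begin{equation}
\E|W|_4^4\to0,\qquad \|\E[DWD']\|_2\to0\quad\text{for local $D,D'$ with $\E D=0$}.
\label{eq:free}
\end{equation}
Let $W_j$ and $W_j'$ be the factors before and after $D_j$, and let $\circ$ be the entrywise product.

Apply \eqref{eq:cov} to the entries of $D$, and treat $D'$ as $D_{k+1}$. Then $\E[DWD']$ is a finite sum of averages of matrices $(W_j\circ Y_j)Y_j'$. Here $Y_j$ is a product of two Jacobians, and both $Y_j$ and $Y_j'$ have bounded norm. Since $\|W_j\circ Y_j\|_2\le|W_j|_4|Y_j|_4\le C|W_j|_4$, the second claim for $k$ follows from the first claim for lengths up to $k$.

We prove the first claim by induction on $k$. For $k=0$ it holds by the properties of $\cA$. For $k\ge1$, the matrix $\E W$ is zero or, by the second claim for a shorter product, negligible in $\|\cdot\|_2$. As it is bounded, it is also negligible in $|\cdot|_4$. Moreover,
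\[
\|\nabla W_{ab}\|^2\le C\sum_j\big[(W_j\circ W_j)(W_j'\circ W_j')\big]_{ab},
\]
and $W_j'\circ W_j'$ has bounded norm. The Gaussian Poincar\'e inequality in $L^4$ gives $\E|W-\E W|_4^4\le C\sum_j\E|W_j|_4^4\to0$.

\textbf{Step 2: Gaussianity.} We induct on $t$, with a stronger hypothesis. Take any finite family of correlated copies of $\zeta=(g,z)$. The hypothesis is that the variables $g_i$ and $\xi_i^{t'}$, $t'<t$, from all copies are asymptotically jointly Gaussian on average over $i$. They are centered, their covariances have profiles, and the $\xi$'s are uncorrelated with the $g$'s.

Let $Q_t=\diag\partial_gF_t$ and $D_t=\diag\partial_\xi F_t$. These matrices are local, and by the hypothesis the means of their products have profiles. Also $\|\E D_t\|_2\to0$, so we may treat $D_t$ as centered. By the chain rule,
\[
\nabla\xi^t=\sum_{j\le t}B_tD_t\cdots B_{j+1}D_{j+1}\,[\,B_jQ_j\ \ \ G_j\,].
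\]
Consider $\nabla\xi^t(\zeta)\nabla\xi^{t'}(\zeta')^T$ for $t'\le t$. Each term has a central factor, $B_jQ_jQ'_{j'}B_{j'}^T$ or $G_jG_{j'}^T$. On each side, centered local factors alternate with hollow ones.

Reduce each term from the center outwards. Split a central local factor into its mean and a centered part. Split a central deterministic factor into its diagonal and a hollow part, and merge the diagonal with the adjacent local factors. The process ends with a deterministic element of $\cA$, plus reduced products that may carry one extra diagonal factor at one end.

By \eqref{eq:free}, the diagonals of the latter terms vanish in mean square. So the diagonal of $\nabla\xi^t(\zeta)\nabla\xi^{t'}(\zeta')^T$ is asymptotically deterministic and has a profile. Likewise, the diagonal of $\nabla_g\xi^t$ vanishes.

Let $Y_i$ be the vector of all the variables at tap $i$ up to time $t$. Its mean vanishes on average, since $\E\xi^t=B_t\E f^t$. For smooth bounded $\phi$ with bounded gradient, \eqref{eq:cov} now gives $\E[Y_i\phi(Y_i)]=C_i\,\E\nabla\phi(Y_i)+o(1)$ on average, where the deterministic matrices $C_i$ have a profile. Taking $\phi$ to be a complex exponential yields the differential equation of a Gaussian characteristic function. This closes the induction. Second moments converge because Lipschitz functions of $\zeta$ have sub-Gaussian fluctuations.

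\textbf{Step 3: covariances.} We have $\nabla f^t=[\,Q_t\ \ 0\,]+D_t\nabla\xi^{t-1}$. Insert this in \eqref{eq:cov} and use the reduction of Step 2. Every term that is not diagonal has the form $DWD'$ of \eqref{eq:free}, or its transpose. Hence $\|\operatorname{Cov}(f^t)-v_t\|_2\to0$.

Similarly, $\operatorname{Cov}(f^t,z)=\sum_{j<t}\E[D_tB_{t-1}\cdots D_{j+1}]G_j$ vanishes in $\|\cdot\|_2$. Together with $\|\E f^t\|^2=o(N)$, these limits give the last claim of the lemma, and they identify the variance of $\xi^t$ as $\sigma_t^2$.\qed

\end{document}
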